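# SUBLINEAR-TIME LASSO BELOW SQUARE-ROOT SPARSITY BASED ON LAYERED CODED FOURIER SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fourier compressed sensing offers a choice between combinatorial decoders, which run in sublinear time, and the LASSO, whose standard solvers visit all $n$ unknowns in every iteration. We show that the sampling pattern can be designed so that the LASSO itself is solved in time almost linear in the sparsity $k$.

Fix $\epsilon>0$ and let $n^{\epsilon}\le k\le n^{1/2-\epsilon}$. We use suitably factorable lengths $n$, which exist within a factor $1+o(1)$ of any target length. We construct a pattern of $O(k)$ Fourier samples on which a deterministic algorithm solves the LASSO to relative accuracy $\delta$ with $k^{1+\epsilon}\,\mathrm{polylog}(1/\delta)$ arithmetic operations in total. This holds for **every** measurement vector and **every** regularization parameter, including basis pursuit.

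For a uniformly random support, with high probability, basis pursuit recovers all signals on that support exactly. With small enough regularization, the LASSO amplifies arbitrary noise by a factor $O(k^\epsilon)$. A second pattern, with $k\,\mathrm{polylog}\,n$ samples, reduces this factor to $\mathrm{polylog}\,n$. It covers all $k\le n^{1/2-\epsilon}$ with $k^{1+\epsilon}\,\mathrm{polylog}(n/\delta)$ operations.

***Index Terms***— Compressed sensing, Coded sampling, LASSO, Sublinear-time algorithms, FFAST

## 1. INTRODUCTION

Many imaging and spectral estimation systems observe a sparse signal through a small part of its Fourier transform. A given $k$-sparse signal of length $n$ can be recovered by $\ell_1$-minimization from $O(k\log n)$ random Fourier samples [1], and the LASSO [2] has become the standard estimator. It is a single convex program that remains meaningful whatever the noise level and however poor the sparsity model. However, it has $n$ unknowns, and first-order solvers spend a length-$n$ fast Fourier transform (FFT) on each iteration.

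Sparse Fourier transforms avoid this cost by giving up the convex program [3, 4]. In particular, FFAST [5] combines co-prime uniform subsampling with a peeling decoder. It recovers a noiseless signal with random support from $O(k)$ samples in $O(k\log k)$ operations.

Ong, Heckel, and Ramchandran [6] proposed running the LASSO on FFAST samples. For random supports and signs, they give a guarantee with $O(k\log^4 n)$ samples and noise amplification $O(\sqrt k)$. They also reduce the cost of an iteration to $O(n)$, although this requires bounded subsampling factors and hence $\Omega(n)$ samples. They arrive at two back-ends: a fast peeling decoder for clean data, and the slower LASSO for noisy data. The same division between linear programming and sublinear decoding appears for expander matrices [7].

We show that, below square-root sparsity, one back-end suffices. Specifically, we keep the FFAST architecture of uniform subsampling and delays, and design the delays so that the LASSO becomes easy *as an optimization problem*. The solver makes no assumption on the data. It computes a near-minimizer over all of $\mathbb{C}^n$ even when the measurements are pure noise. Its total cost is smaller than that of writing down one dense iterate. In the random support model, the LASSO then matches the sample complexity of peeling up to a constant, and its running time up to $k^\epsilon$.

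We are not aware of an earlier Fourier sensing system for signed signals that combines nearly linear sample complexity with a sublinear-time LASSO solver for all inputs. The closest results are of three kinds.

- The algorithms of [3, 4] have stronger estimation guarantees than ours, including arbitrary supports, but they do not solve the LASSO.
- The semidefinite program of [8] has a size independent of the grid. It solves the off-grid problem, and its separation condition requires order $k^2$ consecutive frequencies for a random support.
- Barvinok, Lee, and Novik [9] construct centrally symmetric polytopes of dimension $k^{1+o(1)}$, with arbitrarily many vertices, in which most $k$-subsets span faces. This corresponds to a measurement count independent of $n$, in contrast with the Gaussian threshold of order $k\log(n/k)$ [10]. It does not address computation.

Our results are asymptotic, and the constants are far too large for direct use. We do not treat arbitrary lengths, worst-case supports, or $k\ge\sqrt n$.

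## 2. LAYERED SENSING SYSTEM

Write $\mathrm e(\theta)=\exp(2\pi\imath\theta)$ and $\mathbb T=\mathbb R/\mathbb Z$. Let $n=BPM$ with pairwise co-prime factors, where $M$ is the product of a set $\mathcal P$ of $r$ primes. By the Chinese remainder theorem, an index $i\in\mathbb Z_n$ is determined by three items:

- its *block* $i \bmod B$;
- its *cell* $s=i\bmod P$ within the block;
- its *position* $\xi=(i/p \bmod 1)_{p\in\mathcal P}$ within the cell.

The positions fill a product grid $X\subset\mathbb T^r$. We call their coordinates *digits*.

The main task of a LASSO solver is to find the column most correlated with a given vector. If each sampled frequency involves only one digit, this search is easy, but two spikes in one cell can exchange digits unnoticed. If all pairs of digits interact freely, the search contains the clique problem. We let most pairs of digits interact, with one digit of each pair restricted to low frequencies.

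Concretely, split $\mathcal P$ into non-empty *layers* $\mathcal P_1,\dots,\mathcal P_G$, with $G\ge2$. Put $d_g=|\mathcal P_g|$, $q_g=\max\mathcal P_g$, and $q=\max\mathcal P$. Let $\Delta(F,H)$ be the set of integer vectors $\nu$ for which

$$\nu\cdot\xi=h\,\xi_{p}+h'\xi_{p'},\qquad p\text{ in an earlier layer than }p',\qquad |h|\le 2F^2,\quad |h'|\le H .$$

A *layered system of degree $H\ge 1$* is a set of $D$ distinct characters $\mathrm e(\omega s/P+\nu\cdot\xi)$ of $\mathbb Z_P\times X$, each specified by some $\omega\in\mathbb Z_P$ and $\nu\in\Delta(\infty,H)$. Let $\Phi\in\mathbb C^{D\times PM}$ have these characters, divided by $\sqrt D$, as its rows. The sensing matrix is

$$\mathbf A=\mathbf U\otimes\Phi ,$$

where $\mathbf U$ is the unitary discrete Fourier transform (DFT) of length $B$.

Thus $\mathbf A$ consists of $m=BD$ distinct rows of the length-$n$ DFT, scaled to have unit columns. It subsamples uniformly by the factor $PM$, with $D$ delays. Orthogonality of characters gives

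$$\Phi\Phi^*=(PM/D)\,\mathbf I. \tag{1}$$

## 3. MAIN RESULTS

For $\mathbf y\in\mathbb C^m$ and $\lambda>0$, the LASSO minimizes

$$f(\mathbf z)=\|\mathbf z\|_1+\frac1{2\lambda}\|\mathbf A\mathbf z-\mathbf y\|_2^2,\qquad \mathbf z\in\mathbb C^n .$$

For $\lambda=0$ we mean basis pursuit: $f(\mathbf z)=\|\mathbf z\|_1$ if $\mathbf{Az}=\mathbf y$, and $f(\mathbf z)=\infty$ otherwise.

For $0<\delta\le1/4$, a *$\delta$-solution* is a vector $\hat{\mathbf x}$ with $f(\hat{\mathbf x})\le(1+\delta)\min f$, given as a list of its non-zero entries. We count operations in exact arithmetic, with comparisons, square roots, and roots of unity available at unit cost.

**Proposition 1.** *For every layered system, every $\mathbf y$, and every $\lambda\ge0$, a deterministic algorithm computes a $\delta$-solution with*

$$O(m\log 2m)+B\,\big(PD\log(n/\delta)\big)^{O(1)}\prod_{g=1}^G(q_gH)^{O(v_g)}$$

*operations. Here $v_g=1+d_{g+1}+\dots+d_G$, and the implied constants are absolute.*

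The exponent for a layer counts only the digits in later layers. We will therefore use many small primes in early layers and few large primes in late ones. The next two theorems show that such systems can also recover sparse signals.

Say that a support $\mathcal S$ has *amplification $K$* if the following holds. For every $\mathbf x$ supported on $\mathcal S$, every $\mathbf y=\mathbf{Ax}+\mathbf w$, every $\lambda\ge0$, and every $\hat{\mathbf x}\in\mathbb C^n$,

$$\|\hat{\mathbf x}-\mathbf x\|_2\le K\Big(\|\mathbf w\|_2+\lambda\sqrt k+f(\hat{\mathbf x})-\min f\Big). \tag{2}$$

This gives exact recovery by noiseless basis pursuit. It also bounds the LASSO error by $2K\|\mathbf w\|_2$ whenever $\lambda\le\|\mathbf w\|_2/\sqrt k$. Signs, magnitudes, and noise may all be adversarial.

**Theorem 1.** *Fix $0<\epsilon<1/4$. For all large $N$ and all $N^\epsilon\le k\le N^{1/2-\epsilon}$, there is a layered system of length $n=(1+o(1))N$ with the following properties.*

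1. *It has $m\le Ck$ samples.*
2. *For every $\mathbf y$ and $\lambda\ge0$, a $\delta$-solution is computed with $k^{1+\epsilon}\log^{O(1)}(1/\delta)$ operations.*
3. *A uniformly random support of size $k$ has amplification $k^\epsilon$ with probability at least $1-Cn^{-\epsilon}$.*

*Here $C$ depends only on $\epsilon$.*

With $O(k)$ samples, polynomial amplification is unavoidable, by a standard volume argument. Suppose that half of all supports have amplification $K$. Greedily select $\frac12(n/4k)^{k/2}$ of them with pairwise overlaps at most $k/2$. On each, choose a sign vector $\mathbf x$ with $\|\mathbf{Ax}\|_2\le\sqrt k$. By (2), the images are $\sqrt k/K$-separated, so $(1+2K)^{2m}\ge\frac12(n/4k)^{k/2}$. More samples remove this obstruction.

**Theorem 2.** *Fix $0<\epsilon<1/4$. For all large $N$ and all $1\le k\le N^{1/2-\epsilon}$, there is a layered system of length $n=(1+o(1))N$ with the following properties.*

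1. *It has $m\le k\log^Cn$ samples.*
2. *For every $\mathbf y$ and $\lambda\ge0$, a $\delta$-solution is computed with $k^{1+\epsilon}\log^C(n/\delta)$ operations.*
3. *A uniformly random support of size $k$ has amplification $\log^Cn$ with probability at least $1-(k\log n)^{-\epsilon/4}$.*

*Here $C$ depends only on $\epsilon$.*

For $k=\mathrm{polylog}\,n$, Theorem 2 solves a LASSO with $n$ unknowns in polylogarithmic time.

## 4. PROOF OF PROPOSITION 1

Apply the unitary map $\mathbf U^*\otimes\mathbf I$ to $\mathbf y$, using $D$ FFTs of length $B$. The objective then becomes a sum of $B$ independent LASSO objectives with matrix $\Phi$. It suffices to compute a $\delta$-solution of each, and Lemmas 1 and 2 do so at the stated cost.

### 4.1. Searching the columns

A *column search* takes $\mathbf c\in\mathbb C^D$ and returns a column $\phi$ of $\Phi$ that maximizes $|\langle\phi,\mathbf c\rangle|$.

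**Lemma 1.** *A column search costs $P(D\log n)^{O(1)}\prod_g(q_gH)^{O(v_g)}$ operations.*

We enumerate the best responses of many discrete variables to a few continuous ones, an idea used for low-rank quadratic optimization in [11]. We need the following result [12, Thm. 13.22]. For $h$ real polynomials of degree at most $H+1$ in $v$ variables, all sign vectors attained on $\mathbb R^v$ can be listed with $(2hH)^{O(v)}$ operations.

*Proof.* Treat the $P$ cells separately. In each, we must maximize $|u|$ on $X$, where $u$ is a combination of at most $D$ functions $\mathrm e(\nu\cdot\xi)$. Equivalently, we maximize $\mathrm{Re}[\mathrm e(\varphi)u(\xi)]$ over $(\varphi,\xi)\in\mathbb T\times X$.

Suppose the digits in layers $1,\dots,g-1$ have been fixed, and let $\theta$ collect the digits in layers after $g$. No frequency involves two digits of one layer, so

$$u=u_0(\theta)+\sum_{p\in\mathcal P_g}u_p(\xi_p,\theta).$$

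Each term of $u_p$ involves at most one digit of $\theta$, at a frequency of modulus at most $H$. The *best response* to $(\varphi,\theta)$ chooses each $\xi_p$, $p\in\mathcal P_g$, to maximize $\mathrm{Re}[\mathrm e(\varphi)u_p(\xi_p,\theta)]$. Ties are broken in a fixed order.

For fixed $\xi_p$, this quantity is a real polynomial of degree at most $H+1$ in $2v_g$ variables, namely the sines and cosines of $2\pi\varphi$ and $2\pi\theta$. The best response is determined by the signs of at most $d_gq_g^2\le q_g^3$ differences of these polynomials. Listing their sign vectors gives $(q_gH)^{O(v_g)}$ assignments of layer $g$, among which are all best responses.

Branch over these assignments, continue with layer $g+1$, and evaluate $|u|$ at the leaves. Suppose the fixed digits extend to a global maximizer. Replacing layer $g$ of that maximizer by the best response to its own $(\varphi,\theta)$ gives another global maximizer. By induction, some leaf is a global maximizer. □

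### 4.2. From column searches to the LASSO

The next lemma is the column generation form of the equivalence of separation and optimization [13].

**Lemma 2.** *A $\delta$-solution of a LASSO with matrix $\Phi$ can be computed with $(D\log(1/\delta))^{O(1)}$ column searches and operations.*

We use the following guarantee for the ellipsoid method [14, Thm. 2.4]. Consider a convex body in $\mathbb R^h$ that lies between the balls of radii $1$ and $R_0$ about the origin, and a convex function bounded on it by $R_1\ge1$ in absolute value. Given separation and subgradient oracles, the method finds a feasible point within $\delta$ of the minimum in $O(h^2\log(R_0R_1/\delta))$ steps.

*Proof.* Let $\mathbf v\in\mathbb C^D$ be the data. If $\|\mathbf v\|_2\le\lambda$, then zero is optimal. Otherwise rescale the problem so that $\|\mathbf v\|_2=1>\lambda$.

*A starting basis.* By (1), a column search on a unit vector returns a correlation of at least $D^{-1/2}$. Perform $D$ searches, each on a unit vector orthogonal to the columns already found. This gives a set $I_0$ with $|\det\Phi_{I_0}|\ge D^{-D/2}$. Cramer's rule and Hadamard's inequality give

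$$\|\Phi_{I_0}^{-1}\mathbf c\|_1\le R_0\|\mathbf c\|_2,\qquad R_0=D^{1+D/2}.$$

*Selecting the columns.* For $I\supseteq I_0$, let $\mathcal K_I=\{\mathbf c:\|\Phi_I^*\mathbf c\|_\infty\le1\}$. This body lies between the balls of radii $1$ and $R_0$. By convex duality, the LASSO restricted to the columns in $I$ has value

$$\max_{\mathbf c\in\mathcal K_I}\ \mathrm{Re}\langle\mathbf v,\mathbf c\rangle-\tfrac\lambda2\|\mathbf c\|_2^2 .$$

Taking $\mathbf c=\mathbf v$ shows that this value is at least $1/2$.

Run the ellipsoid method, to accuracy $\delta/4$, on the dual problem with all columns. Column search serves as the separation oracle. Let $I$ consist of $I_0$ and all columns returned. Every oracle answer is also valid for $\mathcal K_I$, so the same run solves the dual problem over $\mathcal K_I$ to accuracy $\delta/4$. Hence the restricted optimum exceeds the full optimum by at most $\delta/4$.

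*Solving the restricted problem.* Use $(\mathbf z_{I\setminus I_0},\mathbf c)$ as free variables, and determine $\mathbf z_{I_0}$ from $\Phi_I\mathbf z+\lambda\mathbf c=\mathbf v$. The objective is then $\|\mathbf z\|_1+\frac\lambda2\|\mathbf c\|_2^2$, also for $\lambda=0$.

A minimizer has $\|\mathbf z\|_1\le R_0$. If $\lambda>0$, the optimality conditions give $\mathbf c\in\mathcal K_I$, and if $\lambda=0$ we may take $\mathbf c=0$. A second ellipsoid run on the ball of radius $2R_0$ therefore solves this problem to accuracy $\delta/4$. The total error is at most $\delta/2$, which is at most $\delta$ times the optimum. □

## 5. PROOF OF THEOREM 1

For an index set $T$, write $E_T(\mathbf z)=\|\mathbf z_{T^c}\|_1-\|\mathbf z_T\|_1$. Call a subset $T$ of a block *$K$-stable* if

$$E_T(\mathbf z)\ge\|\mathbf z\|_1/K-K\|\Phi\mathbf z\|_2\qquad\text{for all }\mathbf z\in\mathbb C^{PM}.$$

Both theorems rely on the following form of the null space argument.

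**Proposition 2.** *If the part of $\mathcal S$ in every block is $K$-stable, with $K\ge\sqrt D$, then $\mathcal S$ has amplification $2K^3\max(1,\sqrt{B/k})$.*

*Proof.* Consider one block, with data $\Phi\mathbf x+\mathbf w$. Let $\zeta$ be the amount by which $\hat{\mathbf x}$ exceeds the optimal objective in this block. By (1), $\mathbf x'=(D/PM)\Phi^*\mathbf w$ satisfies $\Phi\mathbf x'=\mathbf w$ and $\|\mathbf x'\|_1\le K\|\mathbf w\|_2$.

Put $\mathbf z=\hat{\mathbf x}-\mathbf x$ and $\eta=\|\Phi\mathbf z-\mathbf w\|_2$. Comparing $\hat{\mathbf x}$ with $\mathbf x+\mathbf x'$ gives

$$\frac{\|\mathbf z\|_1}{K}-K(\eta+\|\mathbf w\|_2)\le E_T(\mathbf z)\le\|\hat{\mathbf x}\|_1-\|\mathbf x\|_1\le K\|\mathbf w\|_2+\zeta-\frac{\eta^2}{2\lambda}.$$

For $\lambda=0$ we may assume $\eta=0$ and omit the last term. Since $K\eta-\eta^2/(2\lambda)\le K^2\lambda/2$, we get $\|\mathbf z\|_2\le\|\mathbf z\|_1\le2K^3(\|\mathbf w\|_2+\lambda+\zeta)$. Taking the $\ell_2$ norm over the blocks proves the claim. □

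Subsets of stable sets are stable. We may therefore replace the support by a Poisson number, with mean $2k$, of independent uniform indices. Except with probability $\exp(-\Omega(k))$, these take at least $k$ distinct values, and a random $k$-subset of those values is uniformly distributed. In this *Poisson model*, different cells are independent.

### 5.1. A single cell

Let $F\ge\max(r,H,2)$. Call $T\subset X$ *$(F,H)$-resolved* if $|T|\le F$ and there are primes $p_1,p_2\in\mathcal P$, with $p_1$ in an earlier layer than $p_2$, such that:

- **(R1)** The digits $t_{p_1}$, $t\in T$, have pairwise distances at least $1/F$ in $\mathbb T$.
- **(R2)** For each $t\in T$ there is a trigonometric polynomial $\Pi_t$ in $\xi_{p_2}$, of degree at most $H$ and with values in $[0,F]$, that equals $1$ at $t$ and $0$ at the other points of $T$.

For $\mathbf z\in\mathbb C^X$, put $\hat z(\nu)=\sum_\xi z_\xi\,\mathrm e(\nu\cdot\xi)$ and $[\mathbf z]=\max_{\nu\in\Delta(F,H)}|\hat z(\nu)|$.

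**Lemma 3.** *There is an absolute integer $a\ge1$ with the following property. If $T$ is $(F,H)$-resolved, then for every $\mathbf z$ the quantity $V=E_T(\mathbf z)+F^a[\mathbf z]$ satisfies*

$$[\mathbf z]\le V,\qquad \|\mathbf z\|_1\le F^aq^2V,\qquad |\hat z(\nu)|\le F^a(1+\|\nu\|_1)^2V\quad\text{for all }\nu\in\mathbb Z^r. \tag{3}$$

The early digit $p_1$ will locate the late digits of each spike, and the late digit $p_2$ will locate the early ones. As in [8], we interpolate gradients as well as values.

*Proof.* The empty set satisfies (3) trivially, so let $T\neq\emptyset$. Let $\mathcal W$ be the span of the functions $\mathrm e(\nu\cdot\xi)$ on $\mathbb T^r$ with $\nu\in\Delta(F,H)$. There are $F^{O(1)}$ such frequencies, so

$$\Big|\sum_\xi z_\xi u(\xi)\Big|\le F^{O(1)}\|u\|_\infty[\mathbf z]\qquad\text{for }u\in\mathcal W. \tag{4}$$

*Separating functions.* Let $b,b'$ be real numbers with $1/F\le|b-b'|\le1/2$, and let $\bar b$ be their midpoint. Put $h=\lfloor1/(2|b-b'|)\rfloor$ and

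$$\chi(\theta)=\frac{\sin2\pi h(\theta-\bar b)}{2\sin2\pi h(b-\bar b)},\qquad \psi_{bb'}=\frac{1+3\chi-4\chi^3}{2}. \tag{5}$$

Since $1/4<h|b-b'|\le1/2$, we have $|\chi|\le1$. Thus $\psi_{bb'}$ has values in $[0,1]$ and degree at most $3F/2$. It equals $1$ at $b$ and $0$ at $b'$, and $\psi_{b'b}=1-\psi_{bb'}$.

Apply (5) to the digit $p_1$ of each pair in $T$, and let $\phi_t=\prod_{t'\ne t}\psi_{tt'}$. Then $\phi_t(t)=1$, and $\phi_t$ has degree at most $2F^2$. Moreover $\sum_t\phi_t\le1$. Indeed, $\phi_t$ is the probability that $t$ wins all its matches in a tournament where $t$ beats $t'$ independently with probability $\psi_{tt'}$.

*The certificate.* Call a digit *early* if its layer is no later than that of $p_1$, and *late* otherwise. Define

$$\beta_t=\frac1{2r}\sum_{p\text{ late}}\sin^2\pi(\xi_p-t_p),\qquad\gamma_t=\frac1{2r}\sum_{p\text{ early}}\sin^2\pi(\xi_p-t_p),\qquad\rho=\min_{t\in T}(\beta_t+\gamma_t).$$

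Choose unimodular $\sigma_t$ with $\sigma_tz_t=|z_t|$, put $\tau=1/(20F^5)$, and let

$$u=\sum_t\sigma_t\phi_t(1-\beta_t)-\tau u',\qquad u'=\sum_t\sigma_t\Pi_t\gamma_t .$$

Then $u\in\mathcal W$ and $u(t)=\sigma_t$.

Let $y$ be the distance from $\xi_{p_2}$ to $t_{p_2}$. As $p_2$ is late, $y^2\le r\beta_t/2$. For $t'\ne t$, the non-negative function $\Pi_{t'}$ vanishes to second order at $t$. Bernstein's inequality for trigonometric polynomials therefore gives

$$\Pi_{t'}\le\tfrac12(2\pi H)^2Fy^2\le10F^4\beta_t,\qquad\Pi_t\ge1-2\pi HFy\ge\tfrac12-10F^5\beta_t .$$

Using $\beta_t,\gamma_t\le1/2$ and $|T|\le F$, we obtain

$$|\sigma_t(1-\beta_t)-\tau u'|\le1-\beta_t-\tau\Pi_t\gamma_t+\frac\tau2\sum_{t'\ne t}\Pi_{t'}\le1-\frac{\beta_t}2-\frac{\tau\gamma_t}2 .$$

At each point, $u$ is a convex combination of the numbers $\sigma_t(1-\beta_t)-\tau u'$, with weights $\phi_t$, and of $-\tau u'$. The last has modulus at most $1/2$. Hence $|u|\le1-\tau\rho/2$ everywhere.

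Substituting $u$ into (4) yields, for an absolute constant $a_0$,

$$\frac\tau2\sum_\xi\rho(\xi)|z_\xi|\le E_T(\mathbf z)+F^{a_0}[\mathbf z]. \tag{6}$$

For $a\ge a_0+1$, this gives $[\mathbf z]\le V$ and $\sum\rho|z|\le F^{O(1)}V$. On $X\setminus T$ we have $\rho\ge2/(rq^2)$, so $\|\mathbf z_{T^c}\|_1\le F^{O(1)}q^2V$. Also, (6) gives $\|\mathbf z_T\|_1\le\|\mathbf z_{T^c}\|_1+F^{a_0}[\mathbf z]$. This proves the first two bounds in (3).

*Other frequencies.* Let $\Lambda_{t,p}=\Pi_t$ for early $p$, and $\Lambda_{t,p}=\phi_t$ for late $p$. The function

$$u_\nu(\xi)=\sum_t\mathrm e(\nu\cdot t)\Big[\phi_t+\imath\sum_p\nu_p\Lambda_{t,p}\sin2\pi(\xi_p-t_p)\Big]$$

lies in $\mathcal W$. Each $\phi_t$ has a maximum at $t$, and both $\phi_t$ and $\Pi_t$ vanish with their gradients at the other points of $T$. Hence $u_\nu$ and $\mathrm e(\nu\cdot\xi)$ have the same values and gradients on $T$. Bernstein's inequality and Taylor's theorem give

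$$|\mathrm e(\nu\cdot\xi)-u_\nu(\xi)|\le F^{O(1)}(1+\|\nu\|_1)^2\rho(\xi).$$

Apply (4) to $u_\nu$ and (6) to the difference. This proves the last bound in (3), once $a$ is large enough. □

### 5.2. The pattern and its cost

A typical cell is resolved by a bounded number of frequencies. We supply further frequencies through stages with geometrically fewer samples, in the spirit of the repeated hashing in [3].

Put $\alpha=4a+19$ and $G=\lceil1/\epsilon\rceil$. Choose a large integer $d\ge4(\alpha+1)$, and then a large integer $j_0$, both depending only on $\epsilon$. In the rest of this section, $C$ denotes constants depending on $\epsilon$, while constants in exponents $O(\cdot)$ are absolute.

Let $R=(N/k)^{1/G}$. Layer $g$ consists of $d_g=d^{G+1-g}$ primes from $[R^{1/d_g}/2,R^{1/d_g}]$. For large $N$ these primes exist and are distinct and odd, and $2^{-r}N/k\le M\le N/k$. Set

$$J=\lfloor(4/d)\log_2R\rfloor,\qquad P_j=2^{\alpha(j-j_0)}\quad(j_0\le j\le J),\qquad P=P_J .$$

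The numbers $2^J$, $P$, and $q$ are all at most $N^{O(1/d)}$. Let $B$ be the least prime that is at least $N/(PM)$. For large $d$ we have $B\ge k/P>q$, so the three factors are co-prime. Also $n=(1+o(1))N$ and $k\le BP\le Ck$.

Put $\mu_j=2^{-(2a+8)j}$. Choose a list $\mathcal D_j$ of $O(\mu_j^{-2}\log2P_j)$ residues modulo $P_j$ such that

$$\Big|\frac1{|\mathcal D_j|}\sum_{\omega\in\mathcal D_j}\mathrm e(\omega h/P_j)\Big|\le\mu_j\qquad\text{for }h\not\equiv0\pmod{P_j}. \tag{7}$$

A random list of this length works with probability at least $1/2$, by Hoeffding's inequality and a union bound.

*Stage $j$* consists of the characters with $\omega\bmod P_j\in\mathcal D_j$ and $\nu\in\Delta(2^j,j)$. The system is the union of the stages $j_0,\dots,J$, and it has degree $J$. Since $|\Delta(2^j,j)|\le Cj4^j$,

$$D\le C\sum_j\frac P{P_j}\,j^22^{(4a+18)j}\le CP\sum_jj^22^{-j}\le CP .$$

Thus $m\le Ck$, which is part 1.

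Next, $v_g\le2d_g/d$ and $q_g\le R^{1/d_g}$. For large $N$ this gives $\prod_g(q_gJ)^{O(v_g)}\le R^{O(G/d)}\le N^{O(1/d)}$. Proposition 1 then bounds the cost by $kN^{O(1/d)}\log^{O(1)}(1/\delta)$. As $k\ge N^\epsilon$, part 2 follows for large $d$.

### 5.3. Assigning cells to stages

We work in the Poisson model. The number $\ell$ of points in a cell is Poisson with mean at most $2$. Given $\ell$, all digits of all these points are independent and uniform.

Call a digit $p$ *$j$-good* for a cell if

$$\prod_{t'\ne t}\sin^2\pi(t_p-t'_p)\ge2^{-j}\qquad\text{for every point }t\text{ of the cell}.$$

Call the cell *$j$-regular* if $\ell\le j$ and at least two layers contain a $j$-good digit. The points of a $j$-regular cell are $(2^j,j)$-resolved, provided $j\ge\max(4,\log_2r)$. Indeed, distances in a good digit are at least $2^{-j/2}/\pi\ge2^{-j}$, which gives (R1). For (R2), take

$$\Pi_t=\prod_{t'\ne t}\frac{\sin^2\pi(\xi_{p_2}-t'_{p_2})}{\sin^2\pi(t_{p_2}-t'_{p_2})}. \tag{8}$$

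*Irregular cells are rare.* For $\theta$ uniform on $\frac1p\mathbb Z/\mathbb Z$, we have $\mathbb E[|\sin\pi\theta|^{-1/2};\,\theta\ne0]\le2$. Treat exact coincidences by a union bound, and the remaining case by Markov's inequality. Given $\ell$, the digit $p$ then fails to be $j$-good with probability at most

$$\ell^2/p+\ell\,2^\ell2^{-j/4}\le8^\ell\max(1/p,2^{-j/4}).$$

For $j\le J$ we have $1/R\le2^{-jd/4}$. Hence layer $g$ has no good digit with probability at most $(2\cdot8^\ell)^{d_g}2^{-jd/4}$. The layers are independent given $\ell$, and all exponential moments of $\ell$ are bounded. It follows that

$$\mathrm P[\text{a cell is not }j\text{-regular}]\le C_1\,2^{-\kappa j},\qquad\kappa=d(G-1)/4\ge\alpha+1, \tag{9}$$

where $C_1$ depends on $d$ and $G$ but not on $j_0$.

*The assignment.* In each block, a *$j$-bucket* is a residue class of cells modulo $P/P_j$. A $j_0$-bucket is a single cell. Every later $j$-bucket is the union of $2^\alpha$ buckets of the preceding stage.

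Process $j=j_0,\dots,J$ in order. Whenever a $j$-bucket has at most $4^j$ unassigned cells, assign its unassigned $j$-regular cells to stage $j$.

Fix a $j$-bucket. Let $W_j$ and $U_j$ count its unassigned cells before and after step $j$, and let $Y_j$ count its cells that are not $j$-regular. If $W_j\le4^j$ then $U_j\le Y_j$, and otherwise $U_j=W_j$. We claim that

$$\mathbb E\exp(2^{-j}U_j)\le1+2^{-\alpha}. \tag{10}$$

By (9) and independence, $\mathbb E\exp(Y_j)\le\exp(2C_12^{-j})$. This proves (10) for $j=j_0$, if $j_0$ is large. For $j>j_0$, the variable $W_j$ is a sum of $2^\alpha$ independent copies of $U_{j-1}$. By induction, $\mathbb E\exp(2^{1-j}W_j)\le3$. Therefore

$$\mathbb E\exp(2^{-j}U_j)\le\exp(2C_12^{-j})+3\exp(-2^j)\le1+2^{-\alpha},$$

again for large $j_0$. This proves (10).

A $J$-bucket is a whole block. A cell remains unassigned only if $Y_J>0$ or $W_J>4^J$ in its block. Summing over blocks, this has probability at most

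$$Ck\,2^{-\kappa J}+3B\exp(-2^J)\le CkR^{-(G-1)}\le Ck^2N^{1/G-1}\le CN^{-\epsilon}.$$

### 5.4. Stability

Suppose that every cell of a block is assigned. Let $T$ be the part of the support in this block, and let $\mathbf z=(\mathbf z_s)_{s\in\mathbb Z_P}$ be arbitrary. Write $[\,\cdot\,]_j$ for the bracket associated with $\Delta(2^j,j)$.

For a cell $s$ assigned to stage $j(s)$, let $V_s\ge0$ be the quantity in Lemma 3 with $(F,H)=(2^{j(s)},j(s))$. Then, for every stage $j$ and every cell $s$,

$$[\mathbf z_s]_j\le2^{(a+5)j}V_s. \tag{11}$$

For $j\le j(s)$, this follows from the first bound in (3). For $j>j(s)$, it follows from the third, because $(1+\|\nu\|_1)^2\le(3\cdot4^j)^2\le2^{5j}$.

Put $\eta=\sqrt D\|\Phi\mathbf z\|_2$. For each character of stage $j$,

$$\Big|\sum_{s'}\mathrm e(\omega s'/P)\,\hat z_{s'}(\nu)\Big|\le\eta .$$

Multiply the sum by $\mathrm e(-\omega s/P)$, and average over all $\omega$ with $\omega\bmod P_j\in\mathcal D_j$, counted with multiplicity. Cells outside the $j$-bucket of $s$ cancel exactly. The cell $s$ has coefficient $1$. By (7), the other cells of the bucket have coefficients of modulus at most $\mu_j$. With (11), we get

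$$[\mathbf z_s]_j\le\eta+\mu_j2^{(a+5)j}\sum_{s'\text{ in the }j\text{-bucket of }s}V_{s'} .$$

Each $j$-bucket contains at most $4^j$ cells assigned to stage $j$. Consequently,

$$\sum_sV_s=E_T(\mathbf z)+\sum_s2^{aj(s)}[\mathbf z_s]_{j(s)}\le E_T(\mathbf z)+P2^{aJ}\eta+\sum_{j\ge j_0}2^{(2a+7)j}\mu_j\sum_sV_s .$$

The last term is at most $\frac12\sum_sV_s$. The second bound in (3) now gives

$$\|\mathbf z\|_1\le2^{aJ}q^2\sum_sV_s\le2^{aJ+1}q^2\Big(E_T(\mathbf z)+P2^{aJ}\sqrt D\,\|\Phi\mathbf z\|_2\Big).$$

Thus $T$ is $N^{O(1/d)}$-stable. Proposition 2 gives amplification $N^{O(1/d)}$, which is at most $k^\epsilon$ for large $d$. This proves part 3. □

## 6. PROOF OF THEOREM 2

We use a single stage, with $P=1$, and primes of polylogarithmic size. Let $L=\lceil\log_2N\rceil$. Choose integers $G\ge2$ and $d\ge5$, depending only on $\epsilon$, with $d$ sufficiently large and

$$(1+\epsilon)(1-3/d)(1-1/G)\ge1+\epsilon/2 .$$

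Replace $k$ by $kL^c$, where $c$ is a large constant depending on $\epsilon$, $G$, and $d$. Since subsets of stable sets are stable, this changes the conclusions only by polylogarithmic factors. For large $N$ we still have $k^{2+\epsilon}\le N$.

*The pattern.* Put $R=k^{(1+\epsilon)/G}$ and $Q_g=L^{d^g}$. Layer $g$ uses primes in $[Q_g/2,Q_g]$, of which there are more than $L$. For $g\ge2$, add primes to layer $g$ as long as their product stays at most $R$. Then add primes to layer 1 as long as $M\le N/k$. Since $N/k\ge R^G$, every layer has product at least $R/Q_G$.

Let $B$ be the least prime that is at least $N/M$. Then $Q_G<k\le B\le2kQ_1$ and $n=(1+o(1))N$. Put

$$\ell_0=d^G,\qquad H=2L^4,\qquad F=Q_G^{2\ell_0},$$

and take all characters with $\nu\in\Delta(F,H)$. Then $D=\mathrm{polylog}\,N$, which gives part 1.

*The cost.* For $g\ge2$ we have $d_g\le2\log R/\log Q_g$. Hence $v_g\le1+4\log R/(d\log Q_g)$ for all $g$. Since $H\le Q_1$, the product in Proposition 1 is at most

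$$Q_G^{O(G)}R^{O(G/d)}=k^{O(1/d)}\,\mathrm{polylog}\,N .$$

This gives part 2.

*Recovery.* In the Poisson model, every cell has at most $L$ points, except with probability $B2^L/L!\le1/N$. Condition on the number of points in a cell, and suppose it is at most $L$.

Now call a digit *good* if the points have distinct values in it, and each value has fewer than $\ell_0$ others within distance $L^{-3}$. A digit $p$ in layer $g$ fails to be good with probability at most

$$L^2/p+L(3L^{-2})^{\ell_0}\le L^3/Q_g\le p^{-(1-3/d)} .$$

These events are independent. The probability that some cell with at most $L$ points has good digits in fewer than two layers is therefore at most

$$BG\,(R/Q_G)^{-(1-3/d)(G-1)}\le2GQ_G^{G}\,k^{-\epsilon/2}.$$

For large $c$, all the failure probabilities sum to at most $k^{-\epsilon/4}$.

Outside these events, every cell is $(F,H)$-resolved. Condition (R1) holds because distinct values of a digit are at least $1/Q_G$ apart. For (R2), form a product over $t'\ne t$. If $t'_{p_2}$ is within $L^{-3}$ of $t_{p_2}$, use the corresponding factor of (8), which is at most $Q_G^2$. Otherwise use the function (5), which is at most $1$ and has degree at most $3L^3/2$. The product has degree at most $H$ and values in $[0,F]$.

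Each block is a single cell, and $[\mathbf z]\le\sqrt D\|\Phi\mathbf z\|_2$. By the second bound in (3), its part of the support is $K$-stable with $K=F^a\max(q^2,\sqrt D)=\mathrm{polylog}\,N$. Proposition 2 gives part 3. □
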